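# The Oracle Complexity of the Lasserre Relaxations for $0-1$ Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subseteq[0,1]^n$ be a rational polytope given by a separation oracle, and let $P$ be the convex hull of its $0-1$ points. Each fixed level of the Sherali-Adams and Lovász-Schrijver hierarchies can be optimized over in oracle-polynomial time, whereas the Lasserre relaxation $Q_t(K)$ involves one matrix inequality for every inequality defining $K$. We show that, for fixed $t\ge1$, deciding whether $Q_t(K)$ is empty requires $2^{\Omega(n)}$ oracle calls. Nevertheless, one can either certify that $P$ is empty, or find a solution which satisfies the Lasserre constraints within an error $\varepsilon$ and whose objective value is at least the optimum over $P$ minus $\varepsilon$, using $\exp(O(\sqrt n\log^2(n/\varepsilon)))$ oracle calls and real arithmetic operations, up to a factor polynomial in the encoding length of an inequality of $K$. The term $\sqrt n$ is optimal, already for $t=1$ and constant $\varepsilon$. The algorithm and both lower bounds also hold for the Lovász-Schrijver relaxation $N_+(K,K)$.

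**Keywords:** $0-1$ polytope, semidefinite relaxation, lift-and-project, separation oracle, sums of squares.

## 1 Introduction

Let $K\subseteq[0,1]^n$ be a linear relaxation of the polytope $P:=\mathrm{conv}(K\cap\{0,1\}^n)$. Many useful relaxations have exponentially many inequalities, for instance subtour, odd set or matroid rank inequalities. They are accessed through a separation oracle, which suffices for optimizing over $K$ in polynomial time (Grötschel, Lovász and Schrijver 1988).

Sherali and Adams (1990), Lovász and Schrijver (1991) and Lasserre (2001) gave general methods for tightening $K$. Their $t$-th iterates are denoted by $S_t(K)$, $N_+^t(K)$ and $Q_t(K)$. Laurent (2003) proved that
$$Q_t(K)\subseteq S_t(K)\cap N_+^t(K),$$
and she pointed out that this strength seems to have a price. For fixed $t$, an oracle for $K$ is enough for optimizing over $S_t(K)$ and $N_+^t(K)$ in polynomial time, while the known algorithms for $Q_t(K)$ need the list of all inequalities of $K$. Lovász and Schrijver had met the same difficulty with their stronger relaxation $N(K,K)$, in which the inequalities of $K$ are multiplied by each other. Their separation argument does not apply to it, and they left open whether its conclusion does. Au and Tunçel (2016) accordingly distinguish two notions of tractability for lift-and-project operators.

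Two questions arise. The first is whether one can optimize over $Q_t(K)$ with an oracle. The second is whether one can *match* $Q_t(K)$, that is, find a feasible solution of the relaxation whose value is at least the optimum over $P$. Matching is all that a rounding algorithm needs, and it yields a valid bound which is at least as good as the Lasserre bound. To our knowledge, no method faster than enumeration was known for either question.

We show that the two questions have different answers. For fixed $t\geq 1$, optimizing over $Q_t(K)$ takes $2^{\Omega(n)}$ oracle calls. Our main result is that $Q_t(K)$ can be matched, with an error $\varepsilon$ in its constraints and in the objective, in time
$$\exp\big(O(\sqrt n\,\log^2(n/\varepsilon))\big).$$
Here we count real arithmetic operations and omit a factor polynomial in the encoding length of one inequality. We also show that $\exp(\Omega(\sqrt n))$ calls are necessary. Thus, for inverse polynomial $\varepsilon$, the logarithm of the cost of matching $Q_t(K)$ is $\sqrt n$ up to a factor $O(\log^2n)$. In particular, no oracle-polynomial method is as tight as the first Lasserre relaxation. The same results hold for $N_+(K,K)$. The lower bounds hold for $N(K,K)$ too, which answers the question of Lovász and Schrijver in the negative.

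The algorithm reweights a moment vector many times and submits the resulting means to the oracle. The principle that $\sqrt n$ units of reweighting suffice in dimension $n$ comes from the work of Lovett (2016) and Rothvoss (2014) on the log-rank conjecture. Barak, Kothari and Steurer (2017) carried it over to sums of squares, in an algorithm for the best separable state problem. They use polynomial weights whose degree grows polynomially in $1/\varepsilon$, which would be too expensive here. We keep the degree fixed, and use at each step a new denominator adapted to the current moment vector.

Several ingredients have known origins. Denominators appear in Reznick (1995), repeated passage to isotropic position in Dunagan and Vempala (2004), and the splitting of a Euclidean norm into small pieces in Ben-Tal and Nemirovski (2001). Separation routines which either succeed or return a cut were used by Carr et al. (2000) and, for the Lasserre hierarchy, by Guruswami and Sinop (2012). Our lower bounds hide small caps of a ball, as in the lower bounds for volumes and radii of Bárány and Füredi (1987) and Brieden et al. (2001).

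Section 2 contains the definitions, Section 3 the algorithm, and Section 4 the lower bounds. In Section 5 we show that the Lasserre bound can be matched without any error, if $K$ has bounded integer coefficients and only oracle calls are counted.

## 2 The relaxations and the oracle model

We use $\pm1$ variables. The substitution $x_i\mapsto1-2x_i$ preserves degrees and thus does not affect the relaxations. From now on,
$$K\subseteq[-1,1]^n,\qquad F:=K\cap\{\pm1\}^n,\qquad P:=\mathrm{conv}(F),\qquad d:=n+1,$$
with $n\ge2$. Polynomials are regarded as functions on $\{\pm1\}^n$ and written in multilinear form. The Euclidean norm of the coefficient vector of $p$ is denoted by $\|p\|$, so that $\|p\|^2$ is the average of $p^2$. If $\deg p\le k$, then $p$ has at most $d^k$ coefficients and
$$|p(x)|\le d^{k/2}\|p\|,\qquad \|pp'\|\le d^{k/2}\|p\|\,\|p'\|. \tag{1}$$

A *vector of degree $k$* is a vector $y=(y_I)$ indexed by the sets $I\subseteq\{1,\dots,n\}$ with $|I|\le k$. It acts on the polynomials of degree at most $k$ by $y(p):=\sum_Ip_Iy_I$. Its *projection* is $(y_1,\dots,y_n)$. For $x\in\{\pm1\}^n$, the vector $\zeta^x$ is defined by $\zeta^x(p)=p(x)$. The vector $g*y$ is defined by $(g*y)(p):=y(gp)$. The moment matrix $M_t(y):=(y_{I\Delta J})_{|I|,|J|\le t}$ represents the quadratic form $p\mapsto y(p^2)$.

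Let $G(K)$ be the set of affine functions $g$ with $\|g\|\le1$ which are nonnegative on $K$. Note that $1\in G(K)$. For $\varepsilon\ge0$, let $Q_t^\varepsilon(K)$ be the projection of the set of vectors $y$ of degree $2t+2$ satisfying
$$y_\emptyset=1,\qquad M_{t+1}(y)\succeq-\varepsilon I,\qquad M_t(g*y)\succeq-\varepsilon I\quad\text{for all }g\in G(K). \tag{2}$$
For $\varepsilon=0$, it suffices to impose the last condition on the inequalities defining $K$ (by Farkas' lemma and Lemma 5 of Laurent (2003)). Hence $Q_t^0(K)$ is the Lasserre relaxation $Q_t(K)$.

Let $N^\varepsilon(K,K)$ be the projection of the set of vectors $y$ of degree 2 satisfying
$$y_\emptyset=1,\qquad y(gg')\ge-\varepsilon\quad\text{for all }g,g'\in G(K). \tag{3}$$
Adding the condition $M_1(y)\succeq-\varepsilon I$ defines $N_+^\varepsilon(K,K)$. For $\varepsilon=0$ these are the sets $N(K,K)$ and $N_+(K,K)$.

We assume that $K$ is defined by a system of rational inequalities, including $-1\le x_i\le1$. Each has encoding length at most a known number $L\ge n$. Given a rational point, the oracle confirms that it lies in $K$ or returns a violated inequality of the system. The *cost* of an algorithm is the number of oracle calls plus the number of arithmetic operations on real numbers, including comparisons and square roots.

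## 3 A subexponential algorithm

**Theorem 1.** *Let $t\ge1$, $0<\varepsilon\le\frac12$, and $c\in\mathbb R^n$ with $\|c\|\le1$. There is a deterministic algorithm of cost*
$$L^{O(1)}\exp\big(O(\sqrt n\,(t\log n+\log(1/\varepsilon))^2)\big)$$
*which either asserts correctly that $P=\emptyset$, or returns a solution of (2) whose projection $\hat x\in Q_t^\varepsilon(K)$ satisfies*
$$c^T\hat x\ge c^Tx-\varepsilon\quad\text{for all }x\in P.$$
*The same holds for $N_+^\varepsilon(K,K)$, with $t=1$ in the cost.*

### 3.1 Preliminary results

The oracle is used only through the next lemma.

**Lemma 2.** *Given $\xi\in[-2,2]^n$ and $0<\varepsilon\le\frac12$, one can at cost $(L\log(2/\varepsilon))^{O(1)}$ either assert that $\xi$ is within distance $\varepsilon/2$ of $K$, or find a linear function $h$ with $\|h\|\le1$ and $h(x)\ge h(\xi)+\varepsilon/(12n)$ for all $x\in K$.*

PROOF. We use the oracle-polynomial equivalence of separation and linear optimization for rational polyhedra with inequalities of bounded encoding length (Grötschel, Lovász and Schrijver 1988, Theorem 6.4.9). If $K=\emptyset$, return $h=0$. Otherwise let $\tau$ be a power of 2 in $[\frac{\varepsilon}{6n},\frac{\varepsilon}{3n}]$, and round $\xi$ to $\xi'\in\tau\mathbb Z^n$ with $\|\xi-\xi'\|_\infty\le\tau/2$. We can optimize over $K+[-\tau,\tau]^n$, and therefore separate over it.

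If this set contains $\xi'$, then $\xi$ is within distance $3\tau\sqrt n/2\le\varepsilon/2$ of $K$. If not, we obtain $a\ne0$ with $a^Tx\ge a^T\xi'+\tau\|a\|_1$ on $K$, and we return $h(x):=a^Tx/\|a\|_1$. ∎

The next lemma is a form of the relaxation method of Agmon (1954) and Motzkin and Schoenberg (1954). It matters that the margin $\delta$ of the output does not depend on the margin $\eta$ of the input.

**Lemma 3.** *Let $0<\delta,\eta\le1$, and let $Z\subseteq\mathbb R^M\times\mathbb R^{M'}$ satisfy $\|w^*\|\le R$ for all $(y^*,w^*)\in Z$. Suppose that a routine, given a point $Y$, either accepts it or returns $a$ with $\|a\|\le1$ and $a^T(Y^*-Y)\ge\eta$ for all $Y^*\in Z$. Given $y\in\mathbb R^M$, with at most $T:=\lfloor(R^2+1)/\eta^2\rfloor+1$ calls to the routine one finds*

(i) *an accepted point $(y',w)$ with $\|y'-y\|\le\delta$, or*

(ii) *a vector $h$ with $\|h\|\le1$ and $h^T(y^*-y)\ge\delta$ for all $(y^*,w^*)\in Z$.*

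*When $M=0$, outcome (ii) means that $Z=\emptyset$.*

PROOF. Let $B$ be the ball of radius $\delta$ around $y$. Start with $Y_0:=(y,0)$. If $Y_i$ is rejected with the vector $a_i$, let $Y_{i+1}$ be the point of $B\times\mathbb R^{M'}$ nearest to $Y_i+\eta a_i$. Suppose that $T$ points are rejected, and let $a_i'$ be the first block of $a_i$.

Take $(y^*,w^*)\in Z$ and $y'\in B$, and set $U:=(y',w^*)$. Then $a_i^T(U-Y_i)\ge\eta-a_i'^T(y^*-y')$, so that
$$\|Y_{i+1}-U\|^2\le\|Y_i-U\|^2-\eta^2+2\eta\,a_i'^T(y^*-y').$$
Set $h_0:=\sum_ia_i'$. Summing over $i$ gives $2\eta\,h_0^T(y^*-y')\ge T\eta^2-R^2-1>0$. If $h_0=0$, then $Z=\emptyset$ and we return $h=0$. Otherwise we return $h:=h_0/\|h_0\|$, and the choice $y'=y+\delta h$ proves (ii). ∎

### 3.2 One reweighting step

Fix $0<\varepsilon\le\frac12$ and set
$$\rho:=10^{-6}\varepsilon^2,\qquad\kappa:=\frac1{32},\qquad b:=\frac{\kappa}{\sqrt d},\qquad\gamma:=\frac b{200}.$$
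Call a vector $y$ of degree at least 2 *admissible* if $y_\emptyset=1$, all $|y_I|\le2$, $M_1(y)\succeq-\frac\rho2I$, and the projection of $y$ is within distance $\varepsilon/2$ of $K$.

Let $y$ be admissible. Factor the positive definite matrix $\Sigma:=M_1(y)+\rho I$ as $\Gamma\Gamma^T$. Define affine functions $u_1,\dots,u_d$, a denominator $q$ and a set $\Phi$ of multipliers by
$$u:=\Gamma^{-1}\binom1x,\qquad q:=3d+\sum_{i=1}^du_i^2,$$
$$\Phi:=\{1\}\cup\{(u_i-a)^2+1\mid 1\le i\le d,\ a\in\mathbb Z,\ |a|\le d\}.$$
These objects depend only on $y$, and the algorithm computes them.

The following objects occur only in the analysis. Fix $g\in G(K)$ and a function $f$ on $\{\pm1\}^n$. Set $z:=g+\varepsilon$, so that $\|z\|\le2$, and assume that $y(zf)$ is defined. For $\lambda,r>0$ set
$$H_r^\lambda:=zf+\lambda\Big(z+b\Big(r+\frac{z^2}r\Big)\Big).$$
We say that $y$ has *property $A(\lambda)$* if $y(H_r^\lambda)\ge0$ for all $r>0$. For large $\lambda$ this will follow from admissibility, and for small $\lambda$ it says that $y(gf)$ is almost nonnegative.

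Identifying $z$ with its coefficient vector, set
$$\sigma:=\sqrt{z^T\Sigma z},\qquad e:=\Gamma^Tz/\sigma,\qquad s:=z/\sigma,\qquad\psi:=q-d-\sqrt d\,s.$$
Then $e$ is a unit vector and $s=\sum_ie_iu_i$.

The idea is easiest to see when $y$ comes from a probability measure and $f\ge0$. Multiplying the measure by $(d+\psi)/q=1-\sqrt d\,s/q$ cannot increase $y(zf)$, and it typically decreases $y(z)$ by about $\sigma/\sqrt d$. The decrease fails only if $z^2$ is concentrated on points where $q$ is large. In that case $z$ has a smaller scale on the part $d/q$ of the measure. The term $b(r+z^2/r)$ accounts for this second kind of progress.

**Lemma 4.** *Let $y$ be admissible. Then:*

(i) $\varepsilon/2\le y(z)\le3\sigma/2$ *and* $(1-4\cdot10^{-5})\sigma^2\le y(z^2)\le\sigma^2$. *In particular,* $\sigma\ge\varepsilon/3$.

(ii) $y(q)\le4d$, *and* $\|u_i\|\le\sqrt{2/\rho}$ *for all $i$.*

(iii) $\psi$ *is a nonnegative combination of members of $\Phi$.*

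PROOF. (i) The value $y(g)$ is the value of $g$ at the projection of $y$, so it is at least $-\varepsilon/2$. The Cauchy-Schwarz inequality for $\Sigma$, applied to $1$ and $z$, gives $y(z)-2\rho\le\sigma\sqrt{1+\rho}$. As $2\rho\le2\cdot10^{-6}y(z)$, we get $y(z)\le3\sigma/2$. Finally, $y(z^2)=\sigma^2-\rho\|z\|^2$ and $4\rho\le36\cdot10^{-6}\sigma^2$.

(ii) We have $\sum_iy(u_i^2)=\mathrm{Tr}(\Sigma^{-1}M_1(y))\le d$ and $\Sigma\succeq\frac\rho2I$.

(iii) Round $\sqrt d\,e_i/2$ randomly to an adjacent integer $a_i$, preserving the mean. Then $|a_i|\le d$ and $\sum_i\mathbb E\,a_i^2\le d/4+d/4$. Moreover,
$$\psi=\sum_i\mathbb E\big[(u_i-a_i)^2+1\big]+\Big(d-\sum_i\mathbb E\,a_i^2\Big).\qquad∎$$

The algorithm rests on the following identity.

**Lemma 5.** *Set $E:=b\big(\frac18-\frac q{64d}-\kappa s^2\big)$. Then*
$$q\,(H_\sigma^\lambda-\lambda\sigma E)=d\,H_{\sigma/2}^\lambda+\psi\,H_\sigma^\lambda+\frac{\sqrt d}\sigma z^2f+\lambda\sigma S, \tag{4}$$
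*where $S$ is the following sum of squares of polynomials of degree at most 2:*
$$S:=\frac{\kappa\sqrt d}4\Big(1-\frac q{4d}\Big)^2+\frac{\kappa\sqrt d}4\Big(1+\frac{2s}{\sqrt d}\Big)^2+\sqrt d\Big(bs^2+\frac s2\Big)^2+b\kappa\sum_is^2(u_i-e_is)^2+\alpha s^2,$$
*with $\alpha:=(\frac34-\kappa)\sqrt d-b+3b\kappa d>0$.*

PROOF. We have
$$H_\sigma^\lambda=\sigma\big(sf+\lambda(s+b+bs^2)\big),\qquad H^\lambda_{\sigma/2}-H^\lambda_\sigma=\lambda\sigma b\,(s^2-\tfrac12).$$
Since $q=d+\psi+\sqrt d\,s$, it follows that
$$qH_\sigma^\lambda=d\,H_{\sigma/2}^\lambda+\psi H_\sigma^\lambda+\frac{\sqrt d}\sigma z^2f+\lambda\sigma\Big((1-\kappa)\sqrt d\,s^2+\kappa s+\kappa s^3+\frac{\kappa\sqrt d}2\Big).$$
The first four terms of $S$ are equal, respectively, to
$$\frac{\kappa\sqrt d}4-\frac{bq}8+\frac{bq^2}{64d},\qquad\frac{\kappa\sqrt d}4+\kappa s+bs^2,\qquad b\kappa s^4+\kappa s^3+\frac{\sqrt d}4s^2,\qquad b\kappa s^2(q-3d-s^2).$$
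Adding $\alpha s^2$ and $qE$ to their sum gives the expression multiplying $\lambda\sigma$ above. ∎

**Lemma 6.** *If $y$ is admissible and $y(H_\sigma^\lambda-\lambda\sigma E)\ge-\lambda\sigma b/64$, then $y$ has property $A((1-\gamma)\lambda)$.*

PROOF. By Lemma 4, $y(E)\ge b(\frac18-\frac1{16}-\frac1{32})=b/32$. Hence $y(H_\sigma^\lambda)\ge\lambda\sigma b/64$. As $y(z^2)\le\sigma^2$, this gives
$$y(zf)+\lambda\big(y(z)+(2-\tfrac1{64})b\sigma\big)\ge0. \tag{5}$$
Set $m:=y(z)+(2-10^{-4})b\sigma$. By Lemma 4 (i), we have $m\le2\sigma$ and $y(z)+b(r+y(z^2)/r)\ge m$ for every $r>0$. Moreover,
$$(1-\gamma)m\ge m-\frac{b\sigma}{100}\ge y(z)+(2-\tfrac1{64})b\sigma.$$
Together with (5), this shows that $y(H_r^{(1-\gamma)\lambda})\ge0$. ∎

### 3.3 The recursion

A *test of degree $k$ with margin $\eta$* is an algorithm whose input is a vector $y$ of degree $k$ with $y_\emptyset=1$. It either accepts $y$, or returns a polynomial $h$ of degree at most $k$ with
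$$\|h\|\le1\qquad\text{and}\qquad h(x)\ge y(h)+\eta\quad\text{for all }x\in F.$$
For example, the condition $|y_I|\le2$ can be tested with margin 1. The condition $M_t(y)\succeq-\varepsilon I$ can be tested with margin $\varepsilon d^{-t/2}$: if it fails, Gaussian elimination gives $p$ with $\|p\|=1$ and $y(p^2)<-\varepsilon$, and we return $d^{-t/2}p^2$. Combining these with Lemma 2 gives a test $\mathcal T_0$ with margin $(\varepsilon/d)^{O(1)}$ which accepts only admissible vectors.

For $j\ge0$ and $t\ge1$, set
$$\mathcal F_{j,t}:=\{g_1\cdots g_j\,p^2\mid g_1,\dots,g_j\in G(K),\ \deg p\le t,\ \|p\|\le1\}.$$

**Proposition 7.** *Fix $j\ge0$. Let $t\ge1$, $0<\varepsilon\le\frac12$, $k:=j+2t$ and $\Lambda:=d^k/\varepsilon$. There is a test of degree $k$, with margin $\Lambda^{-O(1)}$ and cost $L^{O(1)}\exp(O(\sqrt n\log^2\Lambda))$, which accepts only vectors satisfying $y(f)\ge-\varepsilon$ for all $f\in\mathcal F_{j,t}$. The implied constants depend only on $j$.*

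PROOF. We use induction on $j$, the case $j=0$ being settled above. Let $j\ge1$, and let $\delta=\Lambda^{-C}$, where the constant $C$ will be chosen later. We take $\delta$ smaller than the margin of $\mathcal T_0$. Call a quantity *moderate* if it is at most $\Lambda^{C'}$, where $C'$ depends on $j$ but not on $C$. Let $\mathcal B$ be the test of degree $k+1$ given by the induction hypothesis for the parameters $j-1$, $t+1$ and $\delta$.

*The tests.* We define tests $\mathcal T_1,\mathcal T_2,\dots$ of degree $k$, all with margin $\delta$. On input $y$, the test $\mathcal T_{\ell+1}$ first runs $\mathcal T_0$, and returns its answer if it rejects. Otherwise it computes $q$ and $\Phi$ from $y$. By Lemma 4 (ii), the members of $\Phi$ have moderate norms, and there is a moderate number $Q$ such that $1\le q\le Q$ on $\{\pm1\}^n$. The test then applies Lemma 3 to $y$ and to the set
$$Z:=\{(\zeta^x,\ \zeta^x/q(x))\mid x\in F\},$$
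where the first block has degree $k$ and the second has degree $k+2$. In outcome (i) it accepts $y$, and in outcome (ii) it returns $h$. The routine used in Lemma 3 accepts $(y',w)$ if the following checks succeed, in this order:

(a) $\|q*w-y'\|\le\delta$;

(b) $|w_I|\le2$ for all $I$, and $w(\varphi)\ge1/(2Q)$ for all $\varphi\in\Phi$;

(c) $M_2(w)\succeq-\delta I$;

(d) $\mathcal B$ accepts the restriction of $w/w(1)$ to degree $k+1$;

(e) $\mathcal T_\ell$ accepts $(\varphi*w)/w(\varphi)$ for every $\varphi\in\Phi$.

We verify that a failed check yields a cut as required in Lemma 3. Every $(y^*,w^*)\in Z$ satisfies $q*w^*=y^*$, $|w_I^*|\le1$, $w^*(\varphi)\ge1/Q$ and $M_2(w^*)\succeq0$. Hence a failure of (a), (b) or (c) gives a linear form of moderate norm which separates $(y',w)$ from $Z$ by at least $\min(\delta,1/(2Q))$.

Suppose that (d) or (e) fails for $\hat y:=(\varphi*w)/w(\varphi)$, where $\varphi=1$ in case (d). We obtain $h$ with $h(x)\ge\hat y(h)+\eta'$ on $F$, where $\eta'$ is the smaller of $\delta$ and the margin of $\mathcal B$. The linear form
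$$w'\longmapsto w'\big(\varphi\cdot(h-\hat y(h))\big)$$
vanishes at $w$ and is at least $\eta'/Q$ on $Z$. Its norm is moderate by (b).

After normalization, Lemma 3 therefore applies with $\eta=\Lambda^{-O(1)}$ and $R=d^{(k+2)/2}$. So $\mathcal T_{\ell+1}$ makes $\Lambda^{O(1)}$ calls to $\mathcal T_\ell$ and to $\mathcal B$, with an exponent that does not depend on $\ell$.

*What is accepted.* Let $g\in G(K)$, $f\in\mathcal F_{j-1,t}$ and $z:=g+\varepsilon$. If $y$ is admissible, then $|y(zf)|$ is moderate by (1), while $y(z)\ge\varepsilon/2$ and $y(z^2)\ge0$ by Lemma 4. Hence there is a moderate $\lambda_0\ge1$, independent of $g$ and $f$, such that all admissible vectors have property $A(\lambda_0)$. Set $\lambda_\ell:=(1-\gamma)^\ell\lambda_0$, and let $D$ be the first index with $\lambda_D\le\varepsilon$. Then $D=O(\sqrt n\log\Lambda)$ and $\lambda_D\ge\varepsilon/2$.

We claim that, for $\ell\le D$, every vector accepted by $\mathcal T_\ell$ has property $A(\lambda_\ell)$. Assume this for some $\ell<D$ and write $\lambda:=\lambda_\ell$. Let $y$ be accepted by $\mathcal T_{\ell+1}$ through the pair $(y',w)$. Apply $w$ to the right-hand side of (4).

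- By (e), $w(\varphi H_r^\lambda)\ge0$ for all $\varphi\in\Phi$ and $r>0$. By Lemma 4 (iii), the first two terms therefore contribute nonnegative amounts.
- By (1), $z^2f\in4d\,\mathcal F_{j-1,t+1}$. Hence $w(z^2f)\ge-8d\delta$, by (b) and (d).
- The polynomial $S$ is a sum of $d+4$ squares of polynomials of degree at most 2 and of moderate norm. By (c), $w(S)$ is at least $-\delta$ times a moderate number.

Set $J:=H_\sigma^\lambda-\lambda\sigma E$, a polynomial of degree at most $k$. The numbers $\lambda$, $\sigma$, $1/\sigma$ and $\|J\|$ are moderate, and $\|q*w-y\|\le2\delta$ by (a). Thus
$$y(J)\ge w(qJ)-2\delta\|J\|\ge-\delta\Lambda^{C'}$$
for a constant $C'$ independent of $C$. On the other hand, $\lambda\sigma b/64\ge\varepsilon^2b/384$. We now choose $C$ so large that $\delta\Lambda^{C'}\le\varepsilon^2b/384$. Then Lemma 6 proves the claim.

*Conclusion.* If $\mathcal T_D$ accepts $y$, then property $A(\lambda_D)$ with $r=1$ gives
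$$y(gf)=y(zf)-\varepsilon y(f)\ge-\varepsilon\,\big|y(z+b+bz^2)\big|-\varepsilon\,|y(f)|\ge-\varepsilon d^{O(k)}.$$
Every member of $\mathcal F_{j,t}$ is such a product $gf$. Running the construction with $\varepsilon d^{-O(k)}$ in place of $\varepsilon$ gives the required inequality, and replaces $\Lambda$ by $\Lambda^{O(1)}$. In total, $\mathcal T_D$ performs $\Lambda^{O(D)}$ operations and calls to $\mathcal T_0$ and $\mathcal B$. This gives the stated cost. ∎

PROOF OF THEOREM 1. Take the test of Proposition 7 for $\mathcal F_{1,t+1}$. The restriction to degree $2t+2$ of an accepted vector satisfies (2), since $1\in G(K)$.

For each $\beta\in\frac\varepsilon2\mathbb Z$ with $|\beta|\le\sqrt n+1$, apply Lemma 3 with $M=0$ to the set of vectors $\zeta^x$ with $x\in F$ and $c^Tx\ge\beta$. The coordinate $y_\emptyset$ is kept equal to 1. The routine first checks that $\sum_ic_iy_i\ge\beta-\varepsilon/2$, returning the cut $c$ if this fails, and then runs the test. We either find an accepted vector, or learn that $c^Tx<\beta$ on $F$.

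If no vector is found for any $\beta$, then $F=\emptyset$. Otherwise we return the vector found for the largest $\beta$. Then $c^Tx\le\beta+\varepsilon/2\le c^T\hat x+\varepsilon$ on $P$.

For $N_+^\varepsilon(K,K)$ we use $\mathcal F_{2,1}$, which contains all products $gg'$ with $g,g'\in G(K)$ and all squares of affine functions of norm at most 1. ∎

**Remark 8.** The error $\varepsilon$ has a simple meaning for certificates. Suppose that $\beta-c^Tx=\sum_i\alpha_if_i$ on $\{\pm1\}^n$, where $\alpha_i\ge0$ and $f_i\in\mathcal F_{0,t+1}\cup\mathcal F_{1,t}$. Then $c^T\hat x\le\beta+\varepsilon\sum_i\alpha_i$. So, for fixed $t$, every bound having a Lasserre certificate of polynomial total weight is recovered, up to an inverse polynomial error, at cost $L^{O(1)}\exp(O(\sqrt n\log^2n))$. The algorithm need not be told which inequalities of $K$ the certificate uses.

## 4 Lower bounds

Let $n\ge36$, and let $R$ be an integer with $2\le R\le n$. Consider the polytope
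$$B_R:=\{x\in[-1,1]^n\mid a^Tx\le nR\ \text{ for all }a\in\mathbb Z^n\text{ with }\|a\|\le n\}.$$
It contains the unit ball. Moreover, $\|x\|\le2R$ for $x\in B_R$. Indeed, rounding $nx/\|x\|$ towards zero gives an allowed vector $a$ with $a^Tx\ge(n-\sqrt n)\|x\|$.

Let $(h_{ij})$ consist of $n$ columns of a Hadamard matrix of order $m$, where $n\le m<2n$, and set $\theta:=\lfloor\sqrt n/2\rfloor\ge\sqrt n/3$. For $v\in\{\pm1\}^n$ we define two polytopes.

- $K_v^+$ is obtained from $B_R$ by dropping each inequality violated by $v$ or by one of its $n$ neighbours in $\{\pm1\}^n$.
- $K_v^-$ is obtained from $B_R$ by adding the inequalities $|z_i(x)|\le\theta$ for $i=1,\dots,m$, where $z_i(x):=\sum_jh_{ij}v_jx_j$.

All coefficients are integers of absolute value at most $n^2$. We fix an order of the inequalities of $B_R$, and list the added ones last. Each oracle returns the first violated inequality of its system.

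**Lemma 9.** (i) *For $K=K_v^+$, the polytope $P$ is full-dimensional.*

(ii) *For $K=K_v^-$, the sets $Q_1^{1/6}(K)$ and $N^{1/6}(K,K)$ are empty.*

(iii) *Fix a query $x$ and choose $v$ uniformly at random. The answers for $K_v^+$ and $K_v^-$ differ from the answer for $B_R$ with probability at most, respectively,*
$$\pi^+:=e^{-(R-2)^2/2}\qquad\text{and}\qquad\pi^-:=4n\,e^{-n/(72R^2)}.$$

PROOF. (i) It contains $v$ and its neighbours.

(ii) The average of $z_i^2$ over $i$ is the constant $n$. We use the identities
$$(\theta-z_i)(\theta+z_i)=\theta^2-z_i^2,\qquad\tfrac12(\theta-z_i)(\theta+z_i)^2+\tfrac12(\theta+z_i)(\theta-z_i)^2=\theta(\theta^2-z_i^2). \tag{6}$$
If $y_\emptyset=1$, then the averages over $i$ of the values of $y$ on these two polynomials are at most $-3n/4$ and $-n^{3/2}/4$. As $\|\theta\pm z_i\|^2\le5n/4$, conditions (3) and (2) force $\varepsilon\ge3/5$ and $\varepsilon\ge\frac14(4/5)^{3/2}>1/6$, respectively.

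(iii) The answer for $K_v^+$ differs only if the inequality returned for $B_R$ has been dropped. It is then of the form $a^Tx\le nR$ with $a^Tv>n(R-2)$. The answer for $K_v^-$ differs only if $x\in B_R$ and some $|z_i(x)|>\theta$. Both bounds follow from Hoeffding's inequality $\Pr(a^Tv>\tau)\le e^{-\tau^2/(2\|a\|^2)}$. ∎

The next two theorems concern randomized algorithms which are correct with probability at least $2/3$, on polytopes with integer coefficients of absolute value at most $n^2$. The bounds are on the worst-case number of oracle calls.

**Theorem 10.** *It takes $\exp(\Omega(\sqrt n))$ calls to distinguish the case where $P$ is full-dimensional from the case where $Q_1^{1/6}(K)=N^{1/6}(K,K)=\emptyset$.*

PROOF. Suppose that $T$ calls suffice. Fix the random bits and run the algorithm on $B_R$ for at most $T$ calls. The resulting queries do not depend on $v$. By Lemma 9 (iii), the runs on $K_v^+$ and on $K_v^-$ both coincide with this run, except with probability $T(\pi^++\pi^-)$. Hence $T(\pi^++\pi^-)\ge1/3$. Now take $R:=\lceil n^{1/4}\rceil$. ∎

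The algorithm of Theorem 1 with $\varepsilon=1/6$ distinguishes these two cases, so the term $\sqrt n$ in its cost cannot be improved.

Theorem 10 also applies to any construction of a convex set containing $P$ and contained in $Q_1(K)$ or in $N(K,K)$. For $K_v^+$ such a set contains a simplex of volume $2^n/n!$, and for $K_v^-$ it is empty. The ellipsoid method distinguishes these situations with polynomially many weak separation queries. Hence weak separation over such a set is never oracle-polynomial.

Optimizing over the relaxations themselves is much harder than matching them.

**Theorem 11.** *For each fixed $t\ge1$, it takes $2^{\Omega(n)}$ calls to decide whether $Q_t(K)$ is empty. The same holds for $N(K,K)$ and $N_+(K,K)$.*

PROOF. Take $R:=\lceil2\sqrt t\rceil$. All three sets are empty for $K_v^-$. As in the previous proof, distinguishing $K_v^-$ from $B_R$ takes at least $1/(3\pi^-)$ calls. It remains to show that the sets are nonempty for $B_R$.

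Let $y$ be the moment vector of the uniform measure on $\{\pm1\}^n$, and let $\deg p\le t$. Then $y(x_ip^2)=2y(p\,\partial_ip)$ and $\sum_i\|\partial_ip\|^2\le t\|p\|^2$. Therefore
$$y\big((a^Tx)p^2\big)\le2\sqrt t\,\|a\|\,\|p\|^2\le nR\;y(p^2)\qquad\text{if }\|a\|\le n.$$
So $y$ satisfies (2) with $\varepsilon=0$. Since $B_R$ contains the unit ball, every $g\in G(B_R)$ has a constant term at least as large as the norm of its linear part. Hence $y(gg')\ge0$ for all $g,g'\in G(B_R)$. ∎

For $t=1$ the difficulty remains when the oracle is an explicit algorithm. The reduction is in the spirit of the ball containment problem of Freund and Orlin (1985).

**Proposition 12.** *There is a class of polytopes with a polynomial time separation algorithm on which it is NP-hard to decide emptiness of each of $Q_1(K)$, $N(K,K)$ and $N_+(K,K)$.*

PROOF. We reduce from max-cut. Let $A$ be the oriented node-edge incidence matrix of a graph, let $k\ge1$ be an integer, and choose a rational $\tau>0$ with $4(k-1)\le\tau^2<4k$. With one variable per edge, set
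$$K:=\{x\in[-1,1]^n\mid\|Ax\|_1\le\tau,\ \ |3x_i\pm4x_j|\le5\ \text{ for }i\ne j\}.$$
The first constraint consists of the inequalities $|(A^Tv)^Tx|\le\tau$ for all sign vectors $v$. Here $\|A^Tv\|^2$ is four times the size of the cut defined by $v$.

Suppose that $y$ is feasible for one of the three relaxations. By the identities (6), $y((a^Tx)^2)\le\theta^2$ for each constraint $|a^Tx|\le\theta$ of $K$. The constraints on pairs thus force $y_{ij}=0$ for $i\neq j$. Hence $\|A^Tv\|\le\tau$ for all $v$, and every cut has fewer than $k$ edges.

Conversely, if every cut has fewer than $k$ edges, then $K$ contains the unit ball. The moment vector $y$ of the uniform measure then satisfies (3), as in the previous proof. It also satisfies (2) for $t=1$, since $M_1(g*y)=\begin{pmatrix}g_\emptyset&a^T\\a&g_\emptyset I\end{pmatrix}\succeq0$ for $g=g_\emptyset+a^Tx\in G(K)$. ∎

## 5 Matching the Lasserre bound exactly

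A small error in the constraints (2) does not by itself guarantee a small distance to $Q_t(K)$. If only oracle calls are counted, the error can be removed by applying Section 3.2 to actual measures.

**Theorem 13.** *Let $t\ge1$ and $c\in\mathbb R^n$. Suppose that the inequalities defining $K$ have integer coefficients of absolute value at most a known number $W$. With $\exp(O(\sqrt n\,(t\log n+\log W)^2))$ oracle calls, and with no restriction on other computation, one can either certify that $P=\emptyset$ or find $\beta$ such that*
$$\sup_{x\in P}c^Tx\le\beta\le\max_{x\in Q_t(K)}c^Tx.$$

PROOF. Given $\beta$, we show how to certify either that $c^Tx<\beta$ on $F$, or that $c^Tx\ge\beta$ for some $x\in Q_t(K)$. Binary search among the at most $2^n$ values of $c^Tx$ on $\{\pm1\}^n$ then gives the result.

Set $N:=d^{2t+2}$, $\varepsilon:=1/(5dWN)$, $\Lambda:=d/\varepsilon$ and $\lambda_0:=4\sqrt d/\varepsilon$. Let $D=O(\sqrt n\log\Lambda)$ be the first integer with $(1-\gamma)^D\lambda_0\le\varepsilon$. We maintain a set $X$ containing all $x\in F$ with $c^Tx\ge\beta$. Initially it consists of all $x\in\{\pm1\}^n$ with $c^Tx\ge\beta$. If $X$ becomes empty, we are done.

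In each round we build a tree of probability measures of depth $D$, whose root is the uniform measure $\mu$ on $X$. The children of $\nu$ are the normalizations of the measures $(\varphi/q)\nu$ for $\varphi\in\Phi$, where $q$ and $\Phi$ are computed from the moments of $\nu$. We apply Lemma 2 to the mean of every node.

Suppose that Lemma 2 returns a function $h$ at some node $\nu$, and set $\tau:=\varepsilon/(12n)$. Delete from $X$ all points with $h(x)<\nu(h)+\tau$. None of them lies in $K$. Since $|h|\le\sqrt d$, they have $\nu$-measure at least $\tau/(3\sqrt d)$. Each ratio $\varphi/q$ lies between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$, so $\nu\le\Lambda^{O(D)}\mu$. Hence a fraction at least $\Lambda^{-O(D)}$ of $X$ is deleted. There are therefore at most $n\Lambda^{O(D)}$ rounds, each with $\Lambda^{O(D)}$ oracle calls.

Suppose now that no function is returned in some round, so that all nodes are admissible. Take a defining inequality of $K$ and divide it by $W\sqrt d$, obtaining $g\in G(K)$. Let $f$ be the indicator function of the points of $\{\pm1\}^n$ which violate it, and let $z:=g+\varepsilon$. As $|z|\le2\sqrt d$, the leaves have property $A(\lambda_0)$.

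If the children of $\nu$ have property $A(\lambda)$, integrate (4) against the measure $\nu/q$. All four terms on the right are nonnegative, so $\nu$ has property $A((1-\gamma)\lambda)$ by Lemma 6. Thus $\mu$ has property $A(\lambda)$ for some $\lambda\le\varepsilon$. Taking $r=1$ gives $\mu(gf)\ge-4\sqrt d\,\varepsilon$. By integrality, $g\le-1/(W\sqrt d)$ wherever $f=1$. Hence $\mu(f)\le4dW\varepsilon<1/N$.

Consequently, any $N$ defining inequalities of $K$ have a common solution $x\in X$. To each defining inequality $g\ge0$ associate the convex set of vectors $y$ of degree $2t+2$ satisfying
$$y_\emptyset=1,\qquad M_{t+1}(y)\succeq0,\qquad M_t(g*y)\succeq0,\qquad\sum_ic_iy_i\ge\beta.$$
These sets lie in an affine space of dimension less than $N$, and any $N$ of them share a point $\zeta^x$. By Helly's theorem they all have a common point. Its projection lies in $Q_t(K)$ and has value at least $\beta$. ∎

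For fixed $t$ and $W=n^2$, Theorems 10 and 13 place the number of calls needed to match the Lasserre bound exactly between $\exp(\Omega(\sqrt n))$ and $\exp(O(\sqrt n\log^2n))$. We do not know whether $2^{o(n)}$ calls suffice when the coefficients are exponentially large. We also do not know whether matching $Q_1(K)$ remains hard, under a standard complexity assumption, when the oracle is an explicit polynomial time algorithm. Proposition 12 does not settle this, since it concerns the exact relaxation.
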